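\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\expect}[1]{\langle #1\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lstar}{\lambda_\star}
\newcommand{\diff}{\,\mathrm{d}}
\def\Id{1\!\mathrm{l}}

\begin{document}

\title{How Many Dummy Observations Does It Take to Hedge a Quantum State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A few dummy counts keep every estimated classical probability away from zero. We determine what dummy observations can do for the maximum likelihood estimate of a $d$-level quantum state from $N$ copies, when they are chosen independently of the real measurement and must work for all real data. The dummy observations may be entangled across $k$ copies. Allowing fractional counts, we find the exact best lower bound on the estimate's eigenvalues for every $d$, $k$, $N$ and dummy budget. With whole observations and fixed $d$, guaranteeing full rank takes asymptotically $(d-1-k)N/k$ dummy copies if $k\le d-2$, $N/((d-1)\ln N)$ if $k=d-1$, and just $d$ if $k\ge d$. When entanglement is unrestricted, the unique optimal rule is hedged maximum likelihood. For $d\ge3$, single-copy dummy counts that guarantee full rank make single-copy tomography inconsistent, however they are weighted.
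\end{abstract}

\maketitle

An estimated quantum state assigns probabilities to all measurements, including those that nobody performed. Maximum likelihood estimation (MLE) \cite{Hradil} often sets some of these probabilities to zero, which no finite experiment can justify \cite{BME}. The classical remedy is to pretend that each outcome has already been seen $\beta$ times.

Blume-Kohout \cite{HMLE} showed by a qubit example that the same pretense can leave a quantum estimate on the boundary of state space. He therefore set dummy data aside, and defined \emph{hedged maximum likelihood} (HMLE) by multiplying the likelihood by $\det(\rho)^\beta$. But one example does not exhaust the possibilities. We could invent more observations, or better ones. How many would it take, and which should they be?

This paper answers that question, starting from a standard identity: $\det\rho$ is the probability of finding $d$ copies of $\rho$ in their totally antisymmetric state, the singlet. {\bf HMLE is therefore MLE with $\beta$ dummy singlets. We show that no other dummy data of the same size guarantee as large a smallest eigenvalue, and we compute exactly how much is lost if fewer than $d$ dummy copies may be entangled.} The guarantees in question hold over all real measurements and outcomes. The results are stated below and proved in the appendices.

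\textbf{Background:} Lidstone's ``add $\beta$'' rule \cite{Lidstone} supplements $N$ samples from a $d$-letter alphabet with $M=d\beta$ fictitious ones. Whatever the real samples were, every estimated probability is then at least
\begin{equation}\label{eq:classical}
\frac{\beta}{N+d\beta}=\frac{M/d}{N+M}.
\end{equation}
Any $M>0$ removes the zeros, so the dummy data can be negligible beside the real data.

Later work on HMLE has studied its risk. For Pauli measurements on a qubit, numerics place it close to the minimax estimator \cite{Minimax}. One can also avoid the boundary by Bayesian averaging \cite{BME}, or by admixing the maximally mixed state \cite{NgEnglert}. A separate literature asks how many \emph{real} copies tomography needs when $k$ of them can be measured jointly \cite{CLL,Keskin,NayakZhou}. We know of no earlier quantitative treatment of quantum dummy data.

Three mathematical precedents are close to ours. First, for pure single-copy dummy outcomes on a qubit, the problem is closely related to Riesz polarization: place $M$ points $x_i$ on the unit sphere to maximize $\min_x\sum_i|x-x_i|^{-2}$. The optimum grows as $\frac14M\ln M$ \cite{ErdelyiSaff,BB}, which anticipates the qubit case of Theorem~\ref{thm:count}. Second, our main inequality refines the $SU(d)$ variance criteria of Vitagliano \emph{et al.} \cite{Vitagliano}, who treated $k=1$ and $k=2$. Third, our extremal observations are Slater determinants, which Zhu and Hayashi found among the optimizers of two-copy Fisher information \cite{ZhuHayashi}.

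\textbf{Quantum Dummy Data:} An \emph{observation} on $m$ copies is a unit-trace operator $E\ge0$ on $(\mathbb C^d)^{\otimes m}$. Its likelihood is $p_E(\rho)=\Tr[E\rho^{\otimes m}]$. For $1\le k<d$, we say that $E$ has \emph{depth} $k$ if it is $k$-producible \cite{GTB}, that is, a mixture of tensor products of observations on at most $k$ copies each. This includes every outcome, coarse-grained or not, of an adaptive protocol that measures at most $k$ copies at a time and has only classical memory. For $k=d$ we put no restriction on $E$, so that case covers all larger blocks too.

A \emph{record} of depth $k$ is a finite measure $w$ on observations of depth $k$, with $m$ bounded. It says how many times each one is imagined to have occurred. As in Lidstone's rule, the counts may be fractional. Its \emph{size} is $M=\int m\diff w$, and its hedging function is $h=e^f$, where
\begin{equation}
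f(\rho)=\int\ln p_E(\rho)\diff w(E).
\end{equation}
The record may depend on $d$ and $N$. Like $\det(\rho)^\beta$, it may not depend on the real measurement or its results.

The real data are any observation on $N$ copies, with likelihood $\cL(\rho)$. An \emph{estimate} is a state $\hat\rho$ that maximizes $h\cL$. One exists because $h$ is upper semicontinuous. The \emph{floor} of the record is the infimum of $\lmin(\hat\rho)$ over all real data and all estimates. We want the highest possible floor for given $k$ and $M$.

Let $B$ be a $d\times k$ matrix with orthonormal columns. The Slater determinant of those columns is a $k$-copy observation with likelihood $\det(B^\dagger\rho B)$. The \emph{Slater record} spreads $M/k$ counts uniformly over all $B$:
\begin{equation}\label{eq:slater}
f_k(\rho)=\frac Mk\,\Ex_B\ln\det(B^\dagger\rho B).
\end{equation}
For $k=1$ it adds equal counts of every pure state. For $k=d$ it is HMLE with $\beta=M/d$.

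To describe its floor, let $x=\|B^\dagger v\|^2$ for a fixed unit vector $v$. Then $x$ has the $\mathrm{Beta}(k,d-k)$ distribution, with $x=1$ if $k=d$. For $0<\lambda\le1/d$, put
\begin{equation}\label{eq:g}
g(\lambda)=\frac Mk\,\Ex\,\frac{x}{x\lambda+(1-x)\mu},\qquad \mu=\frac{1-\lambda}{d-1}.
\end{equation}
This function decreases strictly to $g(1/d)=M$. Let $\lstar$ be the solution of $g(\lstar)=N+M$, and set $\lstar=0$ if there is none.

\begin{theorem}\label{thm:floor}
Let $d\ge2$, $1\le k\le d$, $N\ge1$ and $M>0$.

(a) The Slater record has floor $\lstar$.

(b) For every record of depth $k$ and size $M$, there are real data for which every estimate has $\lmin(\hat\rho)\le\lstar$. They can be taken from $N$ repetitions of a single two-outcome projective measurement or, if $d-1$ divides $N$, of a single basis measurement.

(c) If $k=d$, a record of size $M$ has floor $\lstar$ only if $h(\rho)\propto\det(\rho)^{M/d}$.
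\end{theorem}

Evaluating Eq.~(\ref{eq:g}) gives three regimes. \textbf{(1)} If $k\le d-2$, there is a sharp threshold:
\begin{equation}\label{eq:threshold}
\lstar>0\quad\Longleftrightarrow\quad M>\frac{d-1-k}{k}\,N.
\end{equation}
\textbf{(2)} If $k=d-1$, the floor is always positive, but it is exponentially small in $N/M$:
\begin{equation}\label{eq:critical}
\lstar=\exp\Big(-\frac{N}{(d-1)M}+O(1)\Big).
\end{equation}
Here and below, implied constants depend only on $d$. \textbf{(3)} If $k=d$, then $\lstar$ is exactly the classical value in Eq.~(\ref{eq:classical}).

\textbf{Performance:} The Slater record uses a continuum of infinitesimal counts. Suppose we insist on something that could actually have been observed. Call a record \emph{whole} if it is one observation on $M$ copies, counted once. By taking tensor products, this includes every finite list of observations with integer counts. Let $M_k(N)$ be the least size of a whole record of depth $k$ for which every estimate, from any real data on $N$ copies, has full rank.

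\begin{theorem}\label{thm:count}
For fixed $d\ge2$, as $N\to\infty$,
\begin{equation}
M_k(N)\sim
\begin{cases}
(d-1-k)N/k, & k\le d-2,\\[2pt]
N/\big((d-1)\ln N\big), & k=d-1,\\[2pt]
d, & k=d.
\end{cases}
\end{equation}
Finite lists of Slater determinants attain these rates.
\end{theorem}

For a two-qubit state, $d=4$. Hedging then takes about $2N$ dummy copies if they are observed singly, $N/2$ in pairs, and $N/(3\ln N)$ in triples. One quadruple suffices. For $n\ge2$ qubits, unentangled dummy copies must outnumber the real ones by more than $2^n-2$ to one.

Fictitious copies cost nothing, so one might hope to use very many weak ones, arranged to have little effect away from the boundary. For ordinary dummy counts in dimension three or more, this is impossible.

\begin{theorem}\label{thm:bias}
For each $d\ge3$ there are $c>0$ and a set of $d^2$ full-rank states with the following property. Take any record of single-copy observations ($m=1$), of any size, whose estimates have full rank for every list of $N$ single-copy outcomes. Then for some true state $\rho$ in the set,
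\begin{equation}
\Pr\big(\|\hat\rho-\rho\|_2\ge c\big)\ge1-O(1/N),
\end{equation}
whichever $N$ single-copy measurements are made, adaptively or not.
\end{theorem}

Since the set is finite, any sequence of such records is inconsistent at one of its states. The qubit is a true exception. There the Slater record with $k=1$ and $M=N/\ln N$ has a floor of order $1/N$. It also satisfies $-M\le f_1\le0$, so its estimate maximizes $\ln\cL$ to within $o(N)$. It is therefore consistent for any fixed informationally complete POVM with finitely many outcomes.

\textbf{Discussion:} The three regimes have a geometric explanation. A state of rank $d-1$ forbids the observation $B$ exactly when its null vector $v$ lies in the span of $B$. This condition has complex codimension $d-k$. Nearby, the observation pushes the estimate inward with a strength of order $1/(1-x)$, the inverse square of the distance from $v$ to that span. The average push is finite in codimension two or more, so enough real data can overcome it. It diverges logarithmically in codimension one. In codimension zero, a single observation excludes the entire boundary.

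This picture does not show that nothing beats Slater determinants. For that we use an uncertainty relation. Let $e_{jv}=\sum_a(\ketbra jv)_a$, summed over the copies $a$, and let $\Var(X)=\expect{X^\dagger X}-|\expect X|^2$. Every state of depth $k$ obeys
\begin{equation}\label{eq:uncertainty}
\sum_{j}\Var(e_{jv})\ge(d-k)\expect{e_{vv}}
\end{equation}
for every unit vector $v$ and orthonormal basis $\{j\}$. Summing over a basis of $v$'s gives a bound on the total variance. For $k=1$, and for $k=2$ with an even number of copies, that is the criterion of Ref.~\cite{Vitagliano}. We need a single $v$, namely the eigenvector of the smallest eigenvalue. Equation~(\ref{eq:uncertainty}) then becomes a differential inequality for $f$, and a maximum principle does the rest. No concavity of $f$ is required, which matters because collective likelihoods need not be log-concave.

The same maximum principle (Lemma~\ref{lem:max}) constrains real experiments. For any outcome of depth $k<d$ on $M$ copies, the best state's log-likelihood exceeds the best rank-deficient state's by at most
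\begin{equation}\label{eq:evidence}
M\Big(\frac1k\sum_{j=d-k}^{d-1}\frac1j-\ln\frac d{d-1}\Big).
\end{equation}
For single-copy qubit data this is a likelihood ratio of $(e/2)^M$, in agreement with the bound that Yuan and Parrilo obtained by randomized rounding \cite{YuanParrilo}.

\textbf{Conclusions:} Dummy observations can hedge a quantum state as economically as a classical distribution, provided that $d$ copies may be entangled. Reference~\cite{HMLE} singled out $\det(\rho)^\beta$ by requiring exact agreement with Lidstone's rule in every basis. Theorem~\ref{thm:floor} singles it out among records of size $d\beta$ by one inequality at one sample size: no eigenvalue may fall below Lidstone's floor.

These results have limits. The floor is a worst-case guarantee, and we make no claim that HMLE has optimal risk. Our lower bounds do not cover records tailored to one known POVM. Theorem~\ref{thm:bias} concerns only single-copy observations, and we have not determined the tradeoff between size and bias for other records.

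\appendix

\section{Appendix A}

Here we prove Eq.~(\ref{eq:uncertainty}) and translate it into a statement about $f$.

For $k=d$ the right side is zero. Let $k<d$. The left side is concave in the state and the right side is linear. Both are additive over tensor products. So we may take a pure state $\psi$ of $m\le k$ copies.

The left side does not depend on the basis $\{j\}$. Since $j\mapsto\expect{e_{jv}}$ is linear, we can choose a basis in which it vanishes on all but at most one element, $u$. Dropping $\Var(e_{uv})\ge0$ leaves $\sum_{j\ne u}\expect{e_{vj}e_{jv}}$. Let $V_a=(\proj v)_a$ and $P_a=(\Id-\proj u)_a$, and let $W_{ab}$ swap copies $a$ and $b$. Then
\begin{equation*}
\sum_{j\ne u}e_{vj}e_{jv}=(d-1)\sum_aV_a+\sum_{a\ne b}V_aW_{ab}P_aV_b .
\end{equation*}
The expectation of the last sum is at least
\begin{equation*}
-\sum_{a\ne b}\|V_a\psi\|\,\|V_b\psi\|\ge-(m-1)\expect{e_{vv}}.
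\end{equation*}
The total is at least $(d-m)\expect{e_{vv}}$, which proves Eq.~(\ref{eq:uncertainty}).

Now regard $f$ as a function on all positive definite matrices. It is smooth, and $f(t\rho)=f(\rho)+M\ln t$. Fix $\rho>0$ with eigenvectors $j$ and eigenvalues $\lambda_j$. Let $v$ be one of these eigenvectors, with eigenvalue $\lambda$. Define
\begin{align*}
G&=\partial_s f(\rho+s\proj v)\big|_{s=0},\\
H_j&=\partial_z\partial_{\bar z}f(\rho+z\ketbra vj+\bar z\ketbra jv)\big|_{z=0}.
\end{align*}
In particular, $H_v=\partial_s^2f(\rho+s\proj v)|_{s=0}$.

\begin{lemma}\label{lem:diff}
Every record of depth $k$ satisfies
\begin{equation}\label{eq:diff}
\sum_j\lambda_jH_j+kG\ge0.
\end{equation}
The Slater record gives equality.
\end{lemma}

\begin{proof}
To each observation $E$ associate the state $\omega=(\rho^{1/2})^{\otimes m}E(\rho^{1/2})^{\otimes m}/p_E(\rho)$. It also has depth $k$, and
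\begin{equation*}
p_E(\rho^{1/2}X\rho^{1/2})=p_E(\rho)\,\expect{X^{\otimes m}}_\omega .
\end{equation*}
Take $X=\Id+\zeta\ketbra vj+\bar\zeta\ketbra jv$, so that $z=\zeta\sqrt{\lambda\lambda_j}$. The coefficients of $\zeta$, $\bar\zeta$ and $\zeta\bar\zeta$ in $X^{\otimes m}$ are $e_{vj}$, $e_{jv}$ and $e_{vj}e_{jv}-e_{vv}$. Taking logarithms and integrating gives
\begin{equation}\label{eq:moments}
\begin{split}
\lambda G&=\int\expect{e_{vv}}_\omega\diff w,\\
\lambda\lambda_jH_j&=\int\big(\Var_\omega(e_{jv})-\expect{e_{vv}}_\omega\big)\diff w.
\end{split}
\end{equation}
Sum over $j$ and apply Eq.~(\ref{eq:uncertainty}) to obtain Eq.~(\ref{eq:diff}).

For the function $\ln\det(B^\dagger\rho B)$, let $K=B(B^\dagger\rho B)^{-1}B^\dagger$. Then $G=K_{vv}$ and $H_j=-K_{vv}K_{jj}$. Equality follows from $\Tr[K\rho]=k$.
\end{proof}

\section{Appendix B}

This appendix proves Theorem~\ref{thm:floor} and Eqs.~(\ref{eq:threshold}), (\ref{eq:critical}) and (\ref{eq:evidence}).

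\emph{The comparison function.} Let $\rho_\lambda=\lambda\proj v+\mu(\Id-\proj v)$, with $\mu$ as in Eq.~(\ref{eq:g}), and let $\varphi(\lambda)=f_k(\rho_\lambda)$. Explicitly,
\begin{equation*}
\varphi(\lambda)=\frac Mk\Big[(k-1)\ln\mu+\Ex\ln\big(x\lambda+(1-x)\mu\big)\Big].
\end{equation*}
This function is strictly concave, and differentiation gives
\begin{equation}\label{eq:phig}
(1-\lambda)\varphi'(\lambda)=g(\lambda)-M.
\end{equation}
Since $\Ex\,x=k/d$, we have $\varphi'(1/d)=0$. So on $(0,1/d]$, $\varphi$ increases and $g$ decreases strictly. It also follows that $\varphi(\lambda)+N\ln(1-\lambda)$ decreases strictly for $\lambda>\lstar$.

If $k\le d-2$, then $\Ex[x/(1-x)]=k/(d-1-k)$. Hence $g(0^+)=M(d-1)/(d-1-k)$, which gives Eq.~(\ref{eq:threshold}). If $k=d-1$, then
\begin{equation}\label{eq:glog}
\begin{split}
g(\lambda)&=M\int_0^1\frac{x^{d-1}\diff x}{x\lambda+(1-x)\mu}\\
&=(d-1)M\big[\ln(1/\lambda)+O(1)\big]
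\end{split}
\end{equation}
uniformly on $(0,1/d]$. Indeed, replacing $x^{d-1}$ by $1$ changes the integral by $O(1)$ and makes it equal to $\ln(\mu/\lambda)/(\mu-\lambda)$. This gives Eq.~(\ref{eq:critical}). If $k=d$, then $g(\lambda)=M/(d\lambda)$.

\emph{The Slater floor is at least $\lstar$.} Let $\rho$ be an estimate, and $v$ an eigenvector for $\lambda=\lmin(\rho)$. Since $f_k(\rho)>-\infty$, the quantity
\begin{equation*}
y_B(\rho,v)=\bra vB(B^\dagger\rho B)^{-1}B^\dagger\ket v
\end{equation*}
is finite for almost every $B$. For $s>0$ we have $\cL(\rho+s\proj v)\ge\cL(\rho)$. Comparing $\rho$ with the state $(\rho+s\proj v)/(1+s)$ therefore shows that
\begin{equation*}
\frac Mk\,\Ex_B\ln(1+sy_B)\le(N+M)\ln(1+s).
\end{equation*}
Divide by $s$ and let $s\downarrow0$. By monotone convergence,
\begin{equation}\label{eq:kkt}
\frac Mk\,\Ex_B\,y_B(\rho,v)\le N+M.
\end{equation}
The left side is convex in $\rho$, because matrix inversion is operator convex. It is also invariant under conjugating $\rho$ by unitaries that fix $v$. Averaging over those unitaries turns $\rho$ into $\rho_\lambda$, where the left side equals $g(\lambda)$. (At $\lambda=0$ this means $g(0^+)$.) Thus $g(\lambda)\le N+M$, and $\lambda\ge\lstar$. Together with part (b), this proves part (a).

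\emph{A maximum principle.} For a smooth function $u$ and $0<\lambda<1/d$, define
\begin{equation*}
\begin{split}
\cD u={}&\lambda(1-\lambda)^2u''+(k-\lambda)M\\
&+(1-\lambda)\Big[k-2\lambda-\frac{d-1}{1-d\lambda}\Big]u'.
\end{split}
\end{equation*}

\begin{lemma}\label{lem:touch}
Let $f$ come from a record of depth $k$ and size $M$. Suppose that $f-u(\lmin)$ has a local maximum among states at $\rho>0$, and that $u'(\lambda)>0$ at $\lambda=\lmin(\rho)$. Then $\lambda$ is a simple eigenvalue. For its eigenvector $v$,
\begin{align}
G&=M+(1-\lambda)u',\label{eq:t1}\\
H_v&\le(1-\lambda)^2u''-2(1-\lambda)u'-M,\label{eq:t2}\\
\sum_{j\ne v}\lambda_jH_j&\le-\frac{(d-1)(1-\lambda)}{1-d\lambda}\,u'.\label{eq:t3}
\end{align}
Consequently $\cD u(\lambda)\ge0$.
\end{lemma}

\begin{proof}
Suppose $\lambda$ had orthonormal eigenvectors $v$ and $v'$. Adding $s(\proj v-\proj{v'})$ would change $\lmin$ to $\lambda-|s|$. Averaged over the two signs of $s$, $f-u(\lmin)$ would then rise by $u'|s|+O(s^2)$, which is impossible. So $\lambda$ is simple, and $\lambda<1/d$.

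By homogeneity, the function
\begin{equation*}
f(\rho+s\proj v)-M\ln(1+s)-u\Big(\frac{\lambda+s}{1+s}\Big)
\end{equation*}
has a local maximum at $s=0$. This gives Eqs.~(\ref{eq:t1}) and (\ref{eq:t2}). For $j\ne v$, the perturbation defining $H_j$ preserves the trace and lowers $\lmin$ by $|z|^2/(\lambda_j-\lambda)+O(|z|^4)$. Hence $H_j\le-u'/(\lambda_j-\lambda)$. These $\lambda_j$ have mean $\mu$, and $t\mapsto t/(t-\lambda)$ is convex for $t>\lambda$. Jensen's inequality now gives Eq.~(\ref{eq:t3}). Substituting all three relations into Eq.~(\ref{eq:diff}) gives $\cD u\ge0$.
\end{proof}

For $f=f_k$, $u=\varphi$ and $\rho=\rho_\lambda$, Eqs.~(\ref{eq:t1})--(\ref{eq:t3}) hold with equality. The first two follow from the definition of $\varphi$. For the third, note that $f_k$ is a smooth symmetric function of the eigenvalues. To first order, moving weight from $\lambda$ to one of the equal eigenvalues $\mu$ has the same effect as sharing it among them all. So $H_j=-\varphi'/(\mu-\lambda)$. The equality case of Lemma~\ref{lem:diff} therefore says that $\cD\varphi=0$.

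\begin{lemma}\label{lem:max}
For a record of depth $k$ and size $M$, let $\Phi(\lambda)$ be the maximum of $f$ over states with $\lmin=\lambda$. Then $\Phi-\varphi$ is nonincreasing on $(0,1/d]$. If $k<d$, it is nonincreasing on $[0,1/d]$.
\end{lemma}

\begin{proof}
Let $u=\varphi+\delta\ln\lambda$ with $\delta>0$. Then $u'>0$ on $(0,1/d]$, and since $k\le d$,
\begin{equation*}
\cD u=\frac{\delta(1-\lambda)}\lambda\Big[k-1-\lambda-\frac{d-1}{1-d\lambda}\Big]<0.
\end{equation*}
Let $0<\epsilon<1/d$. By Lemma~\ref{lem:touch}, the maximum of $f-u(\lmin)$ over the compact set $\{\lmin\ge\epsilon\}$ must occur at $\lmin=\epsilon$. Letting $\delta\to0$ proves the first claim. If $k<d$, then $\varphi$ is finite and continuous at $0$. Upper semicontinuity of $f$ gives $\Phi(0)\ge\limsup_{\epsilon\to0}\Phi(\epsilon)$, which proves the second.
\end{proof}

In particular, $\max f-\Phi(0)\le\varphi(1/d)-\varphi(0)$ when $k<d$. This is Eq.~(\ref{eq:evidence}), because $\Ex\ln(1-x)=-\sum_{j=d-k}^{d-1}1/j$.

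\emph{Part (b).} Consider the function
\begin{equation}\label{eq:J}
J(\rho)=f(\rho)+N\ln\big(1-\lmin(\rho)\big)
\end{equation}
on states. Its maximum at fixed $\lmin=\lambda$ is
\begin{equation*}
[\Phi(\lambda)-\varphi(\lambda)]+[\varphi(\lambda)+N\ln(1-\lambda)],
\end{equation*}
which decreases strictly for $\lambda>\lstar$. So every maximizer of $J$ has $\lmin\le\lstar$.

Take a maximizer $\rho_*$, with lowest eigenvector $v$. Let the real data be $N$ occurrences of the outcome $\Id-\proj v$. Then
\begin{equation*}
\cL(\rho)=\big(1-\bra v\rho\ket v\big)^N\le\big(1-\lmin(\rho)\big)^N,
\end{equation*}
with equality at $\rho_*$. Hence $\rho_*$ is an estimate, and every estimate maximizes $J$.

If $d-1$ divides $N$, we can use a basis instead. Choose an orthonormal basis of $v^\perp$ in which $\rho_*$ has constant diagonal, such as the Fourier transform of an eigenbasis. Let each of its elements occur $N/(d-1)$ times, and let $v$ never occur. By the AM--GM inequality, $(d-1)^N\cL(\rho)\le(1-\lmin(\rho))^N$, with equality at $\rho_*$. The same conclusion follows.

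\emph{Part (c).} Let $k=d$ and $\beta=M/d$, and suppose that the floor is $\lstar=\beta/(N+M)$. Since $\rho_*$ is an estimate, $\lmin(\rho_*)=\lstar$. Apply Lemma~\ref{lem:touch} at $\rho_*$ with $u=-N\ln(1-\lambda)$. Equations~(\ref{eq:moments}), (\ref{eq:t1}) and (\ref{eq:t3}) give $\int\expect{e_{vv}}_\omega\diff w=\beta$ and
\begin{equation*}
\sum_{j\ne v}\int\Var_\omega(e_{jv})\diff w\le(d-1)\Big[\beta-\frac{N\lstar}{1-d\lstar}\Big]=0.
\end{equation*}
So for almost every observation and each $j\ne v$, the support of $\omega$ lies in an eigenspace of $e_{jv}$. That operator is nilpotent, so $e_{jv}\omega=0$. The commutator $[e_{jv},e_{vj}]=e_{jj}-e_{vv}$ now gives
\begin{equation*}
\sum_{j\ne v}\int\expect{e_{jv}e_{vj}}_\omega\diff w=M-d\beta=0,
\end{equation*}
so $e_{vj}\omega=0$ as well. The operators $e_{jv}$ and $e_{vj}$ generate the action of $\mathfrak{sl}(d)$. Thus $\omega$ is supported on $SL(d)$-invariant vectors, on which $X^{\otimes m}$ acts as $\det(X)^{m/d}$ for $X>0$. It follows that $p_E\propto\det^{m/d}$ for almost every $E$, and $h\propto\det^{M/d}$.

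\section{Appendix C}

Here we prove Theorem~\ref{thm:count}.

\emph{Necessity.} For $k\le d-2$, use Theorem~\ref{thm:floor}(b) and Eq.~(\ref{eq:threshold}). For $k=d-1$, fix $0<\epsilon<1$ and take a whole record with
\begin{equation*}
M\le\frac{(1-\epsilon)N}{(d-1)\ln N}.
\end{equation*}
We show that, for large $N$, every maximizer of $J$ is singular. The data constructed in Appendix B then give singular estimates.

By Lemma~\ref{lem:max}, $\Phi(0)$ is finite. Rescale $h$ so that $\Phi(0)=0$, which makes $\max J\ge0$. Suppose that a maximizer $\rho_*$ has $\lambda=\lmin(\rho_*)>0$. Write $\rho_*=(\sigma+t\proj v)/(1+t)$, where $\sigma$ is a state with $\sigma v=0$ and $t=\lambda/(1-\lambda)$. Equation~(\ref{eq:critical}) gives $\lambda\le\lstar=O(N^{-1/(1-\epsilon)})$. So for large $N$ we have $t\le t_0:=1/(N\ln N)$.

Because the record is whole, $P(s)=h(\sigma+s\proj v)$ is a polynomial with nonnegative coefficients. It is therefore convex for $s\ge0$, and $P(0)\le1$. The state $(\sigma+t_0\proj v)/(1+t_0)$ has $\lmin\le t_0$. By Lemma~\ref{lem:max} and Eqs.~(\ref{eq:phig}) and (\ref{eq:glog}), for large $N$,
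\begin{align*}
\ln P(t_0)&\le Mt_0+\varphi(t_0)-\varphi(0)\\
&\le(d-1)Mt_0\big[\ln(1/t_0)+O(1)\big]\\
&\le(1-\epsilon/2)Nt_0.
\end{align*}
Since $Nt_0\to0$, eventually $P(t_0)\le1+Nt_0$. Convexity gives $P(t)\le1+Nt$. But then
\begin{equation*}
e^{J(\rho_*)}=\frac{P(t)}{(1+t)^{N+M}}<1,
\end{equation*}
which contradicts $\max J\ge0$.

\emph{Sufficiency.} Let $k<d$. Draw $B_1,\dots,B_n$ independently and uniformly, and count each once, so that $M=kn$. The argument for Eq.~(\ref{eq:kkt}) shows that a singular estimate $\rho$, with unit null vector $v$, must satisfy
\begin{equation}\label{eq:kktfinite}
\sum_iy_{B_i}(\rho,v)\le N+M.
\end{equation}
Put $\eta=(\ln n)^4/n$ and $\tilde y_i=y_{B_i}(\rho+\eta\Id,v)$. Then $\tilde y_i\le y_{B_i}(\rho,v)$ and $0\le\tilde y_i\le1/\eta$, and $\tilde y_i$ is $O(\eta^{-2})$-Lipschitz in $(\rho,v)$. For any fixed pair with $\rho v=0$, the averaging argument after Eq.~(\ref{eq:kkt}) gives
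\begin{equation*}
\Ex\,\tilde y_i\ge Y:=\Ex\,\frac{x}{(1-x)/(d-1)+\eta}.
\end{equation*}
For large $n$ we have $Y\ge k/(2d)$. By the multiplicative Chernoff bound,
\begin{equation*}
\Pr\Big[\sum_i\tilde y_i<\Big(1-\frac1{\ln n}\Big)nY\Big]\le e^{-Y(\ln n)^2/2}.
\end{equation*}
The set of pairs with $\rho v=0$ has an $n^{-3}$-net with $n^{O(1)}$ points. A union bound and the Lipschitz estimate show that some choice of the $B_i$ has $\sum_i\tilde y_i\ge(1-o(1))nY$ for all pairs at once.

If $k\le d-2$, monotone convergence gives $nY\sim M(d-1)/(d-1-k)$. If $k=d-1$, the calculation in Eq.~(\ref{eq:glog}) gives $nY\sim(d-1)M\ln n$. In either case, take $M$ to be $1+\epsilon$ times the claimed value, rounded up to a multiple of $k$. For large $N$, Eq.~(\ref{eq:kktfinite}) is then impossible, so all estimates have full rank.

Finally, if $k=d$, one singlet suffices. A whole record on fewer than $d$ copies has depth $d-1$, so it fails for large $N$.

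\section{Appendix D}

Here we prove Theorem~\ref{thm:bias}. All norms are Hilbert--Schmidt norms, and gradients are taken within the unit-trace Hermitian matrices. Rescale each observation so that $E=\Id+A$ with $\Tr A=0$. Then $\|A\|\le d$. Write $p=\Tr[E\rho]$, so that $\nabla f(\rho)=\int(A/p)\diff w$. Define
\begin{equation*}
\bar A=\int A\diff w,\quad Q=\int\|A\|^2\diff w,\quad S=\|\bar A\|+Q.
\end{equation*}

\emph{Full rank forces $S\ge N/8$.} A maximizer $\rho_*$ of $J$ is an estimate for a list of single-copy outcomes, so it has full rank. Work in its eigenbasis, with lowest eigenvector $v$, and set
\begin{equation*}
q=\sum_{j\ne v}\lambda_j\frac{|E_{vj}|^2}{p^2},\qquad r=A_{vv}-\Tr[A\rho_*].
\end{equation*}
Here $\int q\diff w=-\sum_{j\ne v}\lambda_jH_j$ and $\int(r/p)\diff w=G-M$. Lemma~\ref{lem:touch} with $u=-N\ln(1-\lambda)$ therefore gives
\begin{equation*}
\int q\diff w\ge(d-1)N,\qquad\int\frac rp\diff w=N.
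\end{equation*}
We claim that every observation satisfies
\begin{equation}\label{eq:pointwise}
q-r/p+r\le8\|A\|^2.
\end{equation}
Note that $|r|\le2\|A\|$. If $\|A\|\le\frac12$, then $p\ge\frac12$, so $q\le4\|A\|^2$ and $|1-1/p|\le2\|A\|$. This proves the claim in that case. If $\|A\|>\frac12$, use $|E_{vj}|^2\le E_{vv}E_{jj}$ to get $q\le E_{vv}/p=1+r/p$. The left side is then at most $1+2\|A\|\le8\|A\|^2$.

Integrating Eq.~(\ref{eq:pointwise}) gives $(d-2)N\le8Q+2\|\bar A\|\le8S$. Since $d\ge3$, we have $S\ge N/8$.

\emph{The record has a large gradient in the interior.} Fix an orthonormal basis $\{\Delta\}$ of the traceless Hermitian matrices. Our $d^2$ states are $\Id/d$ and $\rho_\Delta=\Id/d+\Delta/(2d)$. Their eigenvalues lie in $[\frac1{2d},\frac3{2d}]$, so $\frac12\le p\le\frac32$ at each of them. Some $\Delta$ has $\int(\Tr[A\Delta])^2\diff w\ge Q/d^2$. Since $\nabla f(\Id/d)=\bar A$ and
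\begin{equation*}
\Tr\big[\Delta\big(\bar A-\nabla f(\rho_\Delta)\big)\big]=\int\frac{(\Tr[A\Delta])^2}{2d\,p(\rho_\Delta)}\diff w\ge\frac Q{3d^3},
\end{equation*}
either $\Id/d$ or $\rho_\Delta$ has $\|\nabla f\|\ge S/(7d^3)$. Let that state be the true state $\rho$.

\emph{The real data cannot cancel it.} Normalize the real outcomes in the same way. Then $\nabla\ln\cL(\rho)$ is a sum of $N$ terms $A_i/p_i$, each of norm at most $2d$. Each has conditional mean zero given the past, because the elements of a POVM sum to $\Id$. Hence $\Ex\|\nabla\ln\cL(\rho)\|^2\le4d^2N$. By Chebyshev's inequality and $S\ge N/8$, with probability $1-O(1/N)$,
\begin{equation*}
\|\nabla(f+\ln\cL)(\rho)\|\ge S/(14d^3).
\end{equation*}
On states with $\lmin\ge1/(4d)$ we have $p\ge\frac14$. There the gradient of $f+\ln\cL$ is Lipschitz, with constant $16(Q+d^2N)\le144d^2S$. If $\|\hat\rho-\rho\|\le1/(4d)$, then $\hat\rho$ lies in this region, and the gradient vanishes at $\hat\rho$. On the event above, this forces $\|\hat\rho-\rho\|\ge1/(2016d^5)$. The theorem follows with $c=1/(2016d^5)$, a constant we have not tried to optimize.

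\end{document}
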